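\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\rP}{\vec{\mathcal{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tp}{\widetilde p}
\newcommand{\dto}{\xrightarrow[n\to\infty]{distr.}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of asymptotic normality in the Markov linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov linear model of Gutierrez and M\"uller describes a quantitative response through dependent categorical predictors with unequal variances. Their main theorem says that reweighted sample means and variances are consistent and asymptotically normal, even if the weights are estimated from the data.

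We prove this under the same hypotheses by conditioning on the observed paths. The random sample sizes become constants, and the limit laws follow from one product of scalar characteristic functions. We need no Anscombe theorem, delta method or multivariate limit theorem.

Two of the limiting variances printed in the original paper have to be corrected, as we show by examples.
\end{abstract}

\section{Introduction}

We give a short proof of the limit theorems of Gutierrez and M\"uller \cite{GM20} for a linear model with categorical predictors. In this model, the categories of an individual form a path chosen by a Markov chain $Q$, and the response is a sum of random contributions along the path. The aim is to estimate the mean and variance that the response would have, given one category, if the paths followed a reference chain $\tQ$. The estimators weight each observation by a likelihood ratio. If $Q$ is unknown, the denominator of this ratio is replaced by an observed frequency.

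The apparent difficulty is that the estimators are sums with a random number of terms and with random weights. However, both depend on the paths alone. Once the paths are fixed, the estimator of the mean with unknown $Q$ is a fixed linear combination of independent sample means, one for each path. The estimator with known $Q$ is a single sample mean. A quadratic identity reduces the estimators of the variance to those of the mean.

Our Theorem \ref{thm:unknown} is the result for unknown $Q$, \cite[Theorem 10 and Lemma 9]{GM20}. Our Theorem \ref{thm:known} is its counterpart for known $Q$, \cite[Theorems 6 and 8]{GM20}. The estimators, the random normalization and the moment conditions are unchanged. Two of the four limiting variances are incorrect as printed in \cite{GM20}, and we prove the corrected statements; see Remark \ref{rem:compare}.

\subsection{Motivation}
The proof in \cite{GM20} represents the estimators as randomly stopped sums. It derives a multidimensional Anscombe theorem from the multivariate central limit theorem and Kolmogorov's maximal inequality, and it proves a delta method for random indices. For unknown $Q$ it then works with covariance matrices of orders $m$ and $2m$, where $m$ is the number of paths through a node. Consistency is proved separately.

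A textbook alternative would be to apply the multivariate central limit theorem to the $3m$ counts, sums and sums of squares, and then the delta method \cite[Chapter 3]{vdV}. This avoids stopped sums. It still requires a covariance matrix, a gradient, and a final change to the random normalization. Conditioning removes these steps too, and it gives each limiting variance directly as a sum of scalar variances.

\subsection{Related work}
We know of no other proof of the theorems of \cite{GM20} in the literature, but our ingredients are classical. A fixed linear combination of group means is called a post-stratified estimator, and analyzing it conditionally on the group sizes is standard; see Holt and Smith \cite{HS} and, for normal approximation in finite populations, Tian, Yang and Ding \cite{TYD}. Lemma \ref{lem:groups} is a form of the known central limit theorem for such estimators; Zheng and Glynn \cite{ZG} even allow infinitely many groups. We prove the lemma in full by the characteristic function method that Robbins \cite{Ro} used for sums with an independent random number of terms. Conditional characteristic functions also appear in work on stratified experiments, e.g.\ \cite{Cy}. Identity \eqref{eq:square} adapts the centering argument that Gutierrez and M\"uller used for uniform transitions \cite[Section 3.1]{GM19}. Our contribution is the reduction of the results for all four estimators to this one scalar lemma, together with the corrections.

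\subsection{Outline}
Section \ref{sec:model} recalls the model and the estimators. Section \ref{sec:groups} proves the lemma on group means, and Section \ref{sec:asympt} deduces the theorems. Section \ref{sec:examples} shows that the corrections are necessary. We use only the strong law of large numbers, bounded convergence, Slutsky's lemma, the second-order expansion of a characteristic function, and L\'evy's continuity theorem, all on the real line; see \cite{Du}.

\section{The model}\label{sec:model}

Consider a directed acyclic graph with $c$ columns between a source and a sink. Column $j$ has the nodes $(i,j)$, $1\le i\le r_j$. A path $x=(x[1],\dots,x[c])$ visits one node in each column. A sequence $Q$ of transition matrices from one column to the next defines a random path $\rP$. A random array $S=(S(i,j))$, independent of $\rP$, holds the contributions of the nodes. The response along $x$ is
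\[
b(x)=b(x,S):=\sum_{j=1}^{c}S(x[j],j).
\]
We write $\P^Q$ for the joint law of $(\rP,S)$. The law of $S$ does not depend on $Q$. As in \cite{GM20}, we work under the following hypotheses.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}
\item The entries of $S$ are independent and have finite second moments.
\item We observe $\rP_k$ and $b_k:=b(\rP_k,S_k)$ for $1\le k\le n$, where the pairs $(\rP_k,S_k)$ are i.i.d.\ with law $\P^Q$.
\item The reference sequence $\tQ$ is equivalent to $Q$: the same transitions have positive probability.
\end{enumerate}
\end{ass}

Fix a node $(i,j)$ such that the event $A:=\{\rP[j]=i\}$ has positive probability. Let $\X$ be the set of paths through this node that have positive probability. For $x\in\X$ put
\[
p_x:=\P^Q(\rP=x\mid A),\qquad \tp_x:=\P^{\tQ}(\rP=x\mid A),\qquad C(x):=\tp_x/p_x,
\]
and let $C:=0$ outside $\X$. Let $N_x$ be the number of $k\le n$ with $\rP_k=x$. Then $N:=\sum_{x\in\X}N_x$ counts the visits to the node; it is denoted by $|D^{(n)}_{(i,j)}|$ in \cite{GM20}. For an observed path $x\in\X$, the estimated weight is $\widehat C(x):=\tp_x N/N_x$.

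For a polynomial $f=f(y)$ of degree at most two, set $M(f):=\E^{\tQ}[f(b(\rP))\mid A]$. Since $\rP$ and $S$ are independent and $\tp_x=p_xC(x)$,
\begin{equation}\label{eq:target}
M(f)=\sum_{x\in\X}\tp_x\,\E[f(b(x))]=\E^Q\big[C(\rP)f(b(\rP))\,\big|\,A\big].
\end{equation}
The quantities to be estimated are
\[
\mu:=M(y)=\E^{\tQ}[b(\rP)\mid A],\qquad \sigma^2:=M(y^2)-\mu^2=\V^{\tQ}[b(\rP)\mid A].
\]

\begin{defn}[The estimators of \cite{GM20}]
Let
\[
M_n(f):=\frac1N\sum_{k\le n:\ \rP_k\in\X}C(\rP_k)f(b_k),\qquad
\widehat M_n(f):=\frac1N\sum_{k\le n:\ \rP_k\in\X}\widehat C(\rP_k)f(b_k),
\]
where, here and below, an empty average is $0$. The estimators for known and for unknown $Q$ are
\[
T_n:=M_n(y),\quad \Sigma_n:=M_n(y^2)-T_n^2
\qquad\text{and}\qquad
\widehat T_n:=\widehat M_n(y),\quad \widehat\Sigma_n:=\widehat M_n(y^2)-\widehat T_n^2 .
\]
\end{defn}

All limits are taken under $\P^Q$, and $\normal(0,0)$ is the point mass at $0$.

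\section{Group means}\label{sec:groups}

Let $(L_k,Z_k)$, $k\ge1$, be i.i.d.\ copies of $(L,Z)$, where the label $L$ takes finitely many values and $Z$ is real and integrable. Let $\Lambda$ be a nonempty set of labels, each of positive probability. For $\ell\in\Lambda$ put
\[
\pi_\ell:=\P(L=\ell\mid L\in\Lambda),\qquad m_\ell:=\E[Z\mid L=\ell].
\]
Let $N_\ell$ be the size of the group $\{k\le n: L_k=\ell\}$, let $\bar Z_\ell$ be the average of the $Z_k$ over this group, and let $N:=\sum_{\ell\in\Lambda}N_\ell$.

\begin{lemma}\label{lem:groups}
For real numbers $w_\ell$, let $\Delta_n:=\sum_{\ell\in\Lambda}w_\ell(\bar Z_\ell-m_\ell)$. Then $\Delta_n\to0$ almost surely. If $v_\ell:=\V[Z\mid L=\ell]$ is finite for all $\ell\in\Lambda$, then
\[
\sqrt N\,\Delta_n\dto\normal\Big(0,\ \sum_{\ell\in\Lambda}\frac{w_\ell^2v_\ell}{\pi_\ell}\Big).
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
Apply the strong law to $\mathbf 1\{L_k=\ell\}$ and $\mathbf 1\{L_k=\ell\}Z_k$, and take ratios. Almost surely, for every $\ell\in\Lambda$,
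\begin{equation}\label{eq:lln}
N_\ell\to\infty,\qquad N_\ell/N\to\pi_\ell,\qquad \bar Z_\ell\to m_\ell .
\end{equation}
This proves the first claim.

Let $\varphi_\ell$ be the characteristic function of $Z-m_\ell$ given $L=\ell$, so that $\varphi_\ell(u)=1-v_\ell u^2/2+o(u^2)$ as $u\to0$. Given $L_1=\ell_1,\dots,L_n=\ell_n$, the groups are fixed, the $Z_k$ are independent, and $Z_k$ has the law of $Z$ given $L=\ell_k$. Hence, for real $t$, on the event that no group is empty,
\begin{equation}\label{eq:product}
\E\Big[e^{\mathrm{i}t\sqrt N\Delta_n}\,\Big|\,L_1,\dots,L_n\Big]
=\prod_{\ell\in\Lambda}\varphi_\ell(u_\ell)^{N_\ell},
\qquad u_\ell:=\frac{t\,w_\ell\sqrt N}{N_\ell}.
\end{equation}
By \eqref{eq:lln}, almost surely no group is empty for large $n$, $N_\ell u_\ell^2\to t^2w_\ell^2/\pi_\ell$, and $u_\ell\to0$. Thus $N_\ell(\varphi_\ell(u_\ell)-1)\to-t^2w_\ell^2v_\ell/(2\pi_\ell)$, and the left side of \eqref{eq:product} converges almost surely to
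\[
\exp\Big(-\frac{t^2}{2}\sum_{\ell\in\Lambda}\frac{w_\ell^2v_\ell}{\pi_\ell}\Big).
\]
It has modulus at most $1$, so its expectation has the same limit. L\'evy's continuity theorem gives the second claim.
\end{proof}

\section{Asymptotic distribution of the estimators}\label{sec:asympt}

Put $g(y):=y^2-2\mu y$. Since $M_n$ and $M$ are linear and $T_n^2-\mu^2=2\mu(T_n-\mu)+(T_n-\mu)^2$, we have
\begin{equation}\label{eq:square}
\Sigma_n-\sigma^2=M_n(g)-M(g)-(T_n-\mu)^2 .
\end{equation}
The same identity holds for $\widehat\Sigma_n$, $\widehat M_n$ and $\widehat T_n$. Under Assumption \ref{ass}, each $b(x)$ is square integrable and each $g(b(x))$ is integrable. If the entries of $S$ have finite fourth moments, then $g(b(x))$ is square integrable too. As $C$ is bounded, this covers the moment conditions of Lemma \ref{lem:groups} in both proofs below.

\subsection{Known $Q$}

\begin{thm}\label{thm:known}
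Under Assumption \ref{ass}, $T_n\to\mu$ and $\Sigma_n\to\sigma^2$ almost surely, and
\[
\sqrt N\,(T_n-\mu)\dto\normal\Big(0,\ \V^Q\big[C(\rP)\,b(\rP)\,\big|\,A\big]\Big).
\]
If the entries of $S$ have finite fourth moments, then also
\[
\sqrt N\,(\Sigma_n-\sigma^2)\dto\normal\Big(0,\ \V^Q\big[C(\rP)\,g(b(\rP))\,\big|\,A\big]\Big).
\]
\end{thm}

\begin{proof}[\textbf{Proof}]
Apply Lemma \ref{lem:groups} with a single group:
\[
L=\rP[j],\qquad\Lambda=\{i\},\qquad w_i=1,\qquad Z=C(\rP)f(b(\rP)).
\]
Then $\pi_i=1$ and, by \eqref{eq:target}, $\Delta_n=M_n(f)-M(f)$. The choice $f(y)=y$ gives both claims on $T_n$. In particular, $(T_n-\mu)^2\to0$ almost surely, and $\sqrt N(T_n-\mu)\cdot(T_n-\mu)\to0$ in probability. By \eqref{eq:square} and Slutsky's lemma, the choice $f=g$ gives both claims on $\Sigma_n$.
\end{proof}

\subsection{Unknown $Q$}

\begin{thm}\label{thm:unknown}
Under Assumption \ref{ass}, $\widehat T_n\to\mu$ and $\widehat\Sigma_n\to\sigma^2$ almost surely, and
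\[
\sqrt N\,(\widehat T_n-\mu)\dto\normal\Big(0,\ \sum_{x\in\X}\frac{\tp_x^{\,2}}{p_x}\,\V[b(x)]\Big).
\]
If the entries of $S$ have finite fourth moments, then also
\[
\sqrt N\,(\widehat\Sigma_n-\sigma^2)\dto\normal\Big(0,\ \sum_{x\in\X}\frac{\tp_x^{\,2}}{p_x}\,\V\big[b(x)^2-2\mu\,b(x)\big]\Big).
\]
\end{thm}

\begin{proof}[\textbf{Proof}]
Apply Lemma \ref{lem:groups} with one group for each path:
\[
L=\rP,\qquad\Lambda=\X,\qquad w_x=\tp_x,\qquad Z=f(b(\rP)).
\]
Then $\pi_x=p_x$, and $Z$ given $L=x$ has the law of $f(b(x))$. Since $\widehat C(x)/N=\tp_x/N_x$ for every observed $x\in\X$, we have $\widehat M_n(f)=\sum_{x\in\X}\tp_x\bar Z_x$. Hence $\Delta_n=\widehat M_n(f)-M(f)$ by \eqref{eq:target}. The choice $f(y)=y$ gives both claims on $\widehat T_n$. Again $(\widehat T_n-\mu)^2\to0$ almost surely and $\sqrt N(\widehat T_n-\mu)^2\to0$ in probability. By \eqref{eq:square} and Slutsky's lemma, the choice $f=g$ gives both claims on $\widehat\Sigma_n$.
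\end{proof}

This completes the proof of the main results. We also recover the pairwise comparison of \cite[Corollary 7]{GM20}, for which we display the node in the notation.

\begin{corollary}
Suppose that Assumption \ref{ass} holds and that $\tQ$ has uniform transitions. For two nodes $(i,j)$ and $(i',j)$, almost surely,
\begin{align*}
T_n(i,j)-T_n(i',j)&\to\E[S(i,j)]-\E[S(i',j)],\\
\Sigma_n(i,j)-\Sigma_n(i',j)&\to\V[S(i,j)]-\V[S(i',j)].
\end{align*}
The same holds for $\widehat T_n$ and $\widehat\Sigma_n$.
\end{corollary}

\begin{proof}[\textbf{Proof}]
Under $\P^{\tQ}$ the coordinates of $\rP$ are independent. Hence $R:=\sum_{k\ne j}S(\rP[k],k)$ is independent of the pair $(\rP[j],S(i,j))$. At the node $(i,j)$ we therefore have $\mu=\E[S(i,j)]+\E^{\tQ}[R]$ and $\sigma^2=\V[S(i,j)]+\V^{\tQ}[R]$. The terms containing $R$ cancel in the differences.
\end{proof}

\begin{remark}[Comparison with the printed statements]\label{rem:compare}
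We refer to the arXiv version of \cite{GM20} dated May 4, 2021, and abbreviate $b=b(\rP)$ and $C=C(\rP)$.
\begin{enumerate}
\item The limiting variance of $\Sigma_n$ expands to
\[
\V^Q[Cb^2\mid A]-4\mu\operatorname{Cov}^Q[Cb^2,Cb\mid A]+4\mu^2\,\V^Q[Cb\mid A].
\]
This is the quadratic form in their Theorem 8.
\item The limiting variance of $\widehat T_n$ equals $\sum_xC(x)^2p_x\V[b(x)]$. This is the first quadratic form in their Theorem 10.
\item For $T_n$, their Theorem 8 gives the limiting variance $\sigma^2$. It must be $\V^Q[Cb\mid A]$; see Example \ref{ex:weights}.
\item For $\widehat\Sigma_n$, the matrix in their Theorem 10 has, after reordering, one block for each path $x$, namely $p_x$ times the covariance matrix of $(b(x),b(x)^2)$. Our variance is its quadratic form at the vector with entries $(-2\mu C(x),C(x))$. The printed vector has $+2\mu C(x)$, because $\widehat T_n^2-\mu^2$ is added instead of subtracted in the proof; see Example \ref{ex:sign}.
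\item The limit $\V^{\tQ}[b^2\mid A]$ in their Theorem 6 is a misprint for $\sigma^2=\V^{\tQ}[b\mid A]$, the quantity computed in its proof.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

Both examples can be checked without the results above. In each, the node is $(1,1)$ and every path visits it, so $N=n$.

\begin{ex}[The weights affect the variance]\label{ex:weights}
Let $c=2$, $r_1=1$ and $r_2=2$. Let $S(1,1)\sim\normal(1,1)$ and $S(1,2)=S(2,2)=0$. Give the two paths the probabilities $(3/4,1/4)$ under $Q$ and $(1/2,1/2)$ under $\tQ$. Then $\mu=\sigma^2=1$. The weight $C$ is independent of $b$ and takes the values $2/3$ and $2$, with $\E^Q[C]=1$ and $\E^Q[C^2]=4/3$. So $T_n$ is an average of $n$ i.i.d.\ variables of variance $\frac43\cdot2-1=\frac53$. Its limiting variance is $5/3$, as in Theorem \ref{thm:known}, and differs from $\sigma^2$.
\end{ex}

\begin{ex}[The sign of $2\mu$]\label{ex:sign}
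Let $c=r_1=1$ and $b=S(1,1)=1+W$, with $W$ standard normal. Then $\mu=\sigma^2=1$, and $\widehat\Sigma_n$ is the usual empirical variance. Since $n\widehat\Sigma_n$ has the $\chi^2_{n-1}$ distribution, the limiting variance is $2$. Theorem \ref{thm:unknown} gives $\V[b^2-2b]=\V[W^2]=2$. The opposite sign gives $\V[b^2+2b]=\V[W^2+4W]=18$.
\end{ex}

\end{document}
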